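# Nonlinear programming and optimal automata in stochastic games: a tight iterated logarithm bound

Claude

*Autonomous unpublished manuscript*

The nonlinear program of Filar, Schultz, Thuijsman and Vrieze for finite zero sum limiting average stochastic games may have infimum zero without attaining it. We give an enlarged program that attains zero exactly when both players have optimal strategies of any kind. Its solutions describe automata with one private, randomly updated bit and no clock. In an $n$-state game, the optimal automata so obtained have $T$-stage error $O(1/\log^{(n-1)}T)$, where $\log^{(k)}$ is the $k$-fold logarithm. For every $n\ge2$ we construct an $n$-state game in which no finite automaton without a clock has an error of smaller order, although a Markov strategy has error $O(T^{-1/n})$.

*Key words:* Stochastic games, nonlinear programming, finite automata, lower bounds.

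## Introduction

In 1991 Filar, Schultz, Thuijsman and Vrieze [5] reduced the search for the best stationary strategies of a zero sum limiting average stochastic game to a nonlinear program, their NLP 4.2. A feasible point with objective value zero supplies strategies that are exactly optimal, need no memory, and come within $O(1/T)$ of the value over $T$ stages. When the infimum is zero but is not attained, Corollary 4.4 of [5] supplies only $\varepsilon$-optimal strategies. We ask whether a larger program, describing finite automata, can remove this $\varepsilon$, and how much of the $O(1/T)$ guarantee can survive.

Removing the $\varepsilon$ requires that an optimal strategy exists. Flesch, Thuijsman and Vrieze [6] proved that a Markov optimal strategy then exists, while a stationary one need not. A Markov strategy uses an unbounded stage counter. For the problem of securing the largest reward as the long run average, Chatterjee and Ibsen-Jensen [2] proved that infinite memory is in general necessary if memory is updated deterministically.

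We allow private random updates, but no clock, and obtain matching bounds.

* A player who has an optimal strategy has an optimal automaton with two memory states. In an $n$-state game its $T$-stage error is $O(1/\log^{(n-1)}T)$. Such automata are the solutions of a program with a linear objective and cubic constraints, which therefore characterizes the games with optimal strategies (Section 2).
* This rate cannot be improved. For every $n\ge2$ there is an $n$-state game, with optimal strategies and at most two actions per player, in which every finite automaton of player 1 has error $\Omega(1/\log^{(n-1)}T)$ (Section 3).

In these games, the horizon that a fixed finite automaton needs for accuracy $\varepsilon$ grows at least as a tower of $n-1$ exponentials in a multiple of $1/\varepsilon$. A polynomial horizon suffices for a Markov strategy, and also for a stationary strategy chosen in terms of $\varepsilon$. The lower bound applies to any extension of [5] whose solutions are finite automata, whatever the form of the program.

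The closest precedent for our automaton is due to Cristau, David and Horn [3]. They use two hidden modes, one cautious and one exploratory, to win safety games with positive probability. Asadi, Brice and Henzinger [1] use private mixtures of two stationary strategies in certain recursive games. Hansen, Ibsen-Jensen and Neyman [7] combine a hidden bit with a clock to play the Big Match $\varepsilon$-optimally. Our proofs also draw on the restricted games of [6], the layer decomposition of [2], and the easy initial states of Tijs and Vrieze [12]. To our knowledge, both the sufficiency of two memory states for exact optimality and the iterated logarithm bounds are new.

## 1. Preliminaries and notation

A *game* has a finite set $S$ of $n$ states and finite action sets $A_s$, $B_s$. If actions $a,b$ are chosen in state $s$, player 2 pays $r(s,a,b)$ to player 1, and the next state is $s'$ with probability $q(s'|s,a,b)$. States and past actions are observed by both players. We extend $r$ and $q$ linearly to mixed actions, and for $z\in\mathbb R^S$ we write

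$$\Delta z(s,x,b)=\sum_{s'\in S}q(s'|s,x,b)\,z_{s'}-z_s,\qquad \operatorname{sp}(z)=\max_s z_s-\min_s z_s .$$

For strategies $\sigma,\tau$ and initial state $s$, let $\phi^T_s(\sigma,\tau)$ be the expected average reward over stages $0,\dots,T-1$, and let $\phi_s=\liminf_T\phi_s^T$.

By the theorem of Mertens and Neyman [10], the game has a *value* $v\in\mathbb R^S$. That is, for every $\varepsilon>0$ player 2 has a strategy $\tau$ and a number $T_0$ such that $\phi^T_s(\sigma,\tau)\le v_s+\varepsilon$ for all $s$, $\sigma$ and $T\ge T_0$, and symmetrically for player 1. A strategy $\sigma$ is *optimal* if $\phi_s(\sigma,\tau)\ge v_s$ for all $s$ and $\tau$. Optimality for player 2 is defined by the reverse inequality. Put

$$\gamma_s(\sigma)=\inf_\tau\limsup_T\phi^T_s(\sigma,\tau),\qquad \operatorname{err}_T(\sigma)=\max_s\Big[v_s-\inf_\tau\phi^T_s(\sigma,\tau)\Big].$$

Then $\gamma(\sigma)\le v$, with equality if $\sigma$ is optimal. The same holds for player 2 after the roles are exchanged and the rewards negated, so we argue for player 1 throughout.

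A *finite automaton* has a finite memory set $M$ and, for each initial state, an initial distribution on $M$. Its mixed action depends only on the current state and memory. Its next memory is drawn from a distribution that depends only on the current memory and on $(s,a,b,s')$. In particular, neither rule depends on the stage number. The opponent knows the automaton but does not see its memory. Conditioning on the observed history identifies an automaton with an ordinary behavior strategy.

In this notation, the constraints that NLP 4.2 of [5] places on a stationary strategy $f$ of player 1 and on vectors $u,w\in\mathbb R^S$ are

$$\Delta u(s,f_s,b)\ge0\qquad\forall s\in S,\ b\in B_s,\tag{1.1}$$

$$r(s,f_s,b)-u_s+\Delta w(s,f_s,b)\ge0\qquad\forall s\in S,\ b\in B_s.\tag{1.2}$$

Player 2 has a corresponding set of variables and constraints, with rewards $-r$. The objective is to minimize $-\sum_s(u^1_s+u^2_s)$, where superscripts indicate the player. We call this the *stationary program*. By (1.1), $u_{s_t}$ is a submartingale along the play, so summing (1.2) gives

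$$\phi^T_s(f,\tau)\ge u_s-\operatorname{sp}(w)/T\qquad\forall s,\tau,T.\tag{1.3}$$

Finally, for $T\ge1$ let $\ell_0(T)=T$ and $\ell_j(T)=1+\ln\ell_{j-1}(T)$. Then $1\le\ell_j\le\ell_{j-1}$, and $\ell_j$ is asymptotic to the $j$-fold natural logarithm.

## 2. Games with optimal strategies

We add to the stationary program a second stationary strategy $g$, a vector $h$ of *heights*, and multipliers $\lambda$. An action of the opponent may now violate (1.2), provided that $g$ would gain height against it.

**Theorem 2.1.** *Consider a game with $n$ states, and the constraints for player 1 in NLP 2.2 below.*

(a) *Every solution $(u,w,h,f,g,\lambda)$ of the constraints yields an automaton $\sigma$ with two memory states and a constant $C$ such that*

$$\phi_s^T(\sigma,\tau)\ge u_s-C/\ell_{n-1}(T)\qquad\forall s,\tau,T.$$

(b) *If player 1 has an optimal strategy, the constraints have a solution with $u=v$.*

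(c) *For every finite automaton $\sigma'$, the constraints have a solution with $u\ge\gamma(\sigma')$.*

**NLP 2.2.** The variables of player 1 are $u,w,h\in\mathbb R^S$ and, for each $s\in S$, vectors $f_s,g_s\in\mathbb R^{A_s}$ and $\lambda_s\in\mathbb R^{B_s}$. Player 2 has corresponding variables.

$$\text{minimize}\quad-\sum_{s\in S}\,[u^1_s+u^2_s]$$

subject to the following constraints for all $s\in S$ and $b\in B_s$, and to their counterparts for player 2:

(i) $\Delta u(s,f_s,b)\ge0$ and $\Delta u(s,g_s,b)\ge0$,

(ii) $r(s,f_s,b)-u_s+\Delta w(s,f_s,b)+\lambda_s(b)\,\Delta h(s,g_s,b)\ge0$,

(iii) $\Delta h(s,f_s,b)+\lambda_s(b)\,\Delta h(s,g_s,b)\ge0$,

(iv) $f_s$ and $g_s$ are probability vectors, and $\lambda_s(b)\ge0$.

Setting $g=f$ and $h=0$ recovers the stationary program.

**Proof of Theorem 2.1(a).** Divide the states into *levels* $0,\dots,J$ of equal height, with level $0$ the highest. Thus $J\le n-1$. Call a transition to a strictly higher state an *ascent*. Let $\bar g_s=(f_s+g_s)/2$, and call a pair $(s,b)$ *exposed* if $(\bar g_s,b)$ produces an ascent with positive probability. Let $\kappa\in(0,1]$ be a lower bound for these positive probabilities. A stage $t$ is exposed if $(s_t,b_t)$ is.

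If $(s,b)$ is not exposed, neither $f_s$ nor $g_s$ can ascend against $b$. In particular $\Delta h(s,g_s,b)\le0$. Constraints (iii) and (ii) then give

$$(f_s,b)\text{ keeps the level unchanged, and }\ r(s,f_s,b)-u_s+\Delta w(s,f_s,b)\ge0.\tag{2.1}$$

The automaton is either *calm* or *alert*, and starts calm. It plays $f_s$ when calm and $\bar g_s$ when alert. After every stage it tosses a private fair coin. On heads it becomes calm. On tails it becomes alert if the stage was exposed, and otherwise keeps its memory.

Fix $\tau$, $T$ and the initial state. Among the first $T$ stages, let $N_j$ be the expected number of exposed stages at level $j$, and let $U_j$ be the expected number of ascents from level $j$. Note that $N_0=0$.

*Step 1: frequent exposure causes ascents.* Let $p_t$ be the conditional probability that the automaton is alert at stage $t$, given the observed history. After an exposed stage, $p_{t+1}=1/2$. After any other stage, in which player 1 chose $a$ in state $s$, Bayes' rule and $f_s\le2\bar g_s$ give

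$$p_{t+1}=\frac12\cdot\frac{p_t\,\bar g_s(a)}{p_t\,\bar g_s(a)+(1-p_t)f_s(a)}\ge\frac{p_t}4 .$$

Hence, for any real $d>0$, we have $p_t\ge4^{-d}$ whenever an exposed stage occurred at most $d$ stages before $t$.

Given the observed history, the action of player 2 is independent of the memory. An exposed stage with such a predecessor therefore produces an ascent with conditional probability at least $\kappa4^{-d}$. On every play, at most $1+T/d$ exposed stages before $T$ lack such a predecessor. Consequently

$$U_j\ge\kappa\,4^{-d}\,(N_j-1-T/d).\tag{2.2}$$

*Step 2: ascents are limited by exposure at higher levels.* Consider an ascent from level $j$ after which the coin shows heads. The expected number of these is $U_j/2$. By (2.1), the automaton then remains calm, and the level remains unchanged, until an exposed stage is played. So between any two such ascents there is an exposed stage at one of the levels $0,\dots,j-1$. This gives

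$$U_j\le2\,(1+N_0+\dots+N_{j-1}).\tag{2.3}$$

*Step 3: the recursion.* Let $D_j=(1+N_0+\dots+N_j)/T$, so that $D_0=1/\ell_0(T)$. From (2.2), (2.3) and $1/T\le D_{j-1}$ we obtain

$$D_j\le D_{j-1}+\frac1T+\frac1d+\frac{2\cdot4^d}{\kappa}D_{j-1}\le\frac1d+\frac{4\cdot4^d}{\kappa}D_{j-1}.$$

Take $d=\ell_j(T)/4$. Then $4^d/\ell_{j-1}\le\exp(1-\ell_j/2)\le2/\ell_j$, and induction on $j$ yields

$$D_j\le(12/\kappa)^j/\ell_j(T).\tag{2.4}$$

*Step 4: the payoff.* Let $N=\sum_jN_j$, and let $N'$ be the expected number of alert stages before $T$. The automaton is alert at stage $t+1$ only if stage $t$ was alert or exposed and the coin showed tails. Thus $N'\le(N'+N)/2$, that is, $N'\le N$.

Let $K=\max_{s,a,b}|r(s,a,b)-u_s+\Delta w(s,a,b)|$, and let $r_t$ be the reward at stage $t$. Condition on the history, the memory and $b_t$. The expectation of $r_t-u_{s_t}+w_{s_{t+1}}-w_{s_t}$ is then always at least $-K$. By (2.1), it is nonnegative at a calm stage that is not exposed. By (i), $u_{s_t}$ is a submartingale. Summing over the stages gives

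$$\phi^T_s(\sigma,\tau)\ge u_s-\big(2KN+\operatorname{sp}(w)\big)/T.$$

Since $N/T\le D_J$ and $\ell_J\ge\ell_{n-1}$, part (a) follows from (2.4). □

Parts (b) and (c) rest on one lemma. For each $s$, let $\Sigma_s$ be a nonempty set of strategies for the game starting in $s$. Call the family $(\Sigma_s)$ *closed under continuation* if, whenever $\sigma\in\Sigma_s$ and the first-stage outcome $(a,b,s')$ is possible under $\sigma$, the continuation strategy $\sigma[a,b,s']$ belongs to $\Sigma_{s'}$.

**Lemma 2.3.** *Suppose that $(\Sigma_s)$ is closed under continuation and that the maximum $u_s=\max_{\sigma\in\Sigma_s}\gamma_s(\sigma)$ is attained for every $s$. Then constraints* (i)–(iv) *have a solution with this $u$.*

**Proof.** *Step 1: restricting the actions.* Call $\sigma\in\Sigma_s$ *maximal* if $\gamma_s(\sigma)=u_s$. Let $\sigma$ be maximal, with first mixed action $x$. Player 2 can play any $b$ and then use a nearly best reply to each continuation. Since $\limsup$ is subadditive,

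$$u_s\le\sum_{a,s'}x(a)\,q(s'|s,a,b)\,\gamma_{s'}(\sigma[a,b,s'])\le u_s+\Delta u(s,x,b).\tag{2.5}$$

Hence $x$ lies in the polytope $X_s$ of mixed actions that satisfy $\Delta u(s,x,b)\ge0$ for all $b$. Moreover, if $\Delta u(s,x,b)=0$, then (2.5) shows that every possible continuation after $b$ is again maximal.

Let $g_s$ be the average of the vertices of $X_s$. An affine function that is nonnegative on $X_s$ and vanishes at $g_s$ vanishes on all of $X_s$.

*Step 2: constructing layers.* We partition $S$ into nonempty sets $Z_1,Z_2,\dots$, defining $f_s\in X_s$ and $w_s$ as we proceed. Let $Y$ be the union of the sets already constructed, and suppose that $R=S\setminus Y$ is nonempty. For $s\in R$ put

$$B'_s=\{b\in B_s:\ \Delta u(s,g_s,b)=0,\ \ q(Y|s,g_s,b)=0\}.$$

For $b\in B'_s$, both equalities remain true when $g_s$ is replaced by any $x\in X_s$. We claim that there are a nonempty $Z\subseteq R$ and $f_s\in X_s$, $w_s\in\mathbb R$ for $s\in Z$, such that

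$$q(Z|s,f_s,b)=1,\qquad r(s,f_s,b)-u_s+\Delta w(s,f_s,b)\ge0\qquad\forall s\in Z,\ b\in B'_s.\tag{2.6}$$

This $Z$ will be the next set of the partition.

If some $B'_s$ is empty, take $Z=\{s\}$, $f_s=g_s$ and $w_s=0$. Otherwise consider the game on $R$ whose actions in state $s$ are the vertices of $X_s$ and the elements of $B'_s$, with rewards $r-u_s$. By Shapley's theorem [11], for each $\beta\in(0,1)$ there are $y^\beta\in\mathbb R^R$, $f^\beta_s\in X_s$ and mixed actions $z^\beta_s$ on $B'_s$ such that, for all $s\in R$, $x\in X_s$ and $b\in B'_s$,

$$y^\beta_s\ge r(s,x,z_s^\beta)-u_s+\beta\sum_{s'\in R}q(s'|s,x,z^\beta_s)\,y^\beta_{s'},\tag{2.7}$$

$$y^\beta_s\le r(s,f^\beta_s,b)-u_s+\beta\sum_{s'\in R}q(s'|s,f^\beta_s,b)\,y^\beta_{s'}.\tag{2.8}$$

Let $\bar y^\beta=\max_sy^\beta_s$. We first show that $\bar y^\beta\ge0$. Let a maximal strategy $\sigma$ play against $z^\beta$ from some $s\in R$. By Step 1 and induction, the play stays in $R$, all continuations are maximal, the mixed actions of player 1 lie in the sets $X_{s_t}$, and $u_{s_t}$ is a martingale. Thus (2.7) gives

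$$E\,r_t-u_s\le E\,y^\beta_{s_t}-E\,y^\beta_{s_{t+1}}+(1-\beta)\bar y^\beta .$$

Averaging over $t$ yields $u_s=\gamma_s(\sigma)\le u_s+(1-\beta)\bar y^\beta$, so $\bar y^\beta\ge0$.

Put $w^\beta_s=y^\beta_s-\bar y^\beta\le0$. Since $\bar y^\beta\ge0$, inequality (2.8) implies

$$w^\beta_s\le r(s,f^\beta_s,b)-u_s+\beta\sum_{s'\in R}q(s'|s,f^\beta_s,b)\,w^\beta_{s'}.\tag{2.9}$$

Let $\beta\uparrow1$ along a sequence on which $f^\beta_s\to f_s\in X_s$ and $w^\beta_s\to w_s\in[-\infty,0]$ for all $s\in R$. Let $Z$ be the set of states where $w_s$ is finite, and retain $f_s,w_s$ only on $Z$. This set is nonempty because $\max_sw^\beta_s=0$.

Take $s\in Z$ and $b\in B'_s$. If $(f_s,b)$ could leave $Z$, the right side of (2.9) would tend to $-\infty$, which is impossible. So $q(Z|s,f_s,b)=1$. Dropping the nonpositive terms with $s'\notin Z$ from (2.9) and passing to the limit proves (2.6).

*Step 3: heights and multipliers.* From now on, $B'_s$ and $Y$ refer to the step at which $s$ entered the partition. Choose $\theta\in(0,1)$ smaller than every positive number $q(s'|s,g_s,b)$, and put $\rho_s=\theta^i$ for $s\in Z_i$. If $s\in Z_i$ and $q(Y|s,g_s,b)>0$, then

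$$\Delta\rho(s,g_s,b)\ge q(Y|s,g_s,b)\,\theta^{i-1}-\theta^i>0.$$

Put $h=\rho+K'u$, with $K'>0$ so large that $\Delta h(s,g_s,b)>0$ whenever $\Delta u(s,g_s,b)>0$. Then $\Delta h(s,g_s,b)>0$ for every $b\notin B'_s$, and a large $\lambda_s(b)$ satisfies (ii) and (iii).

For $b\in B'_s$ take $\lambda_s(b)=0$. Then (ii) follows from (2.6), and (iii) holds because $\Delta\rho(s,f_s,b)=\Delta u(s,f_s,b)=0$. Constraints (i) and (iv) hold since $f_s,g_s\in X_s$. □

**Proof of Theorem 2.1(b) and (c).** For (b), let $\Sigma_s$ contain all strategies. An optimal strategy attains the maximum in Lemma 2.3, and this maximum is $v_s$.

For (c), let $\Sigma_s$ consist of the strategies obtained by starting the automaton $\sigma'$ in state $s$ with an arbitrary distribution $\mu$ on its memory. By Bayes' rule, this family is closed under continuation. Replacing $\mu$ by $\mu'$ changes every $\phi^T_s$ by at most $\max|r|\cdot\|\mu-\mu'\|_1$. Hence $\gamma_s$ is continuous in $\mu$ and attains its maximum on the simplex. This maximum is at least $\gamma_s(\sigma')$, and Lemma 2.3 applies. □

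The distance from optimality used in [5] extends to arbitrary pairs of strategies as

$$\delta(\sigma,\tau)=\sum_{s\in S}\Big[\sup_{\sigma'}\phi_s(\sigma',\tau)-\inf_{\tau'}\phi_s(\sigma,\tau')\Big].$$

**Corollary 2.4.** *In a game with $n$ states the following hold.*

(a) *A player who has an optimal strategy has an optimal automaton with two memory states and error $O(1/\ell_{n-1}(T))$.*

(b) *Both players have optimal strategies if and only if NLP 2.2 has a global minimum equal to zero.*

(c) *The infimum of NLP 2.2 equals the infimum of $\delta$ over all pairs of finite automata, and one is attained if and only if the other is.*

**Proof.** Part (a) combines Theorem 2.1(a) and (b).

By Theorem 2.1(a), every feasible point has $u^1\le v$ and $u^2\le-v$. The objective is therefore nonnegative, and it vanishes exactly when $u^1=v$ and $u^2=-v$. Part (b) now follows from Theorem 2.1(a) and (b).

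By Theorem 2.1(a), each feasible point gives a pair of automata whose distance $\delta$ is at most its objective value. By Theorem 2.1(c), each pair of automata gives a feasible point whose objective value is at most their distance. This proves (c). □

## 3. Games in which every finite automaton is slow

The estimate (2.4) loses one logarithm at each level. The next example shows that every one of these losses is necessary, however large the automaton. Its ladder shape recalls the games used in [8] to bound the smallest probabilities that stationary strategies must use.

**Example 3.1.** For $k\ge1$, the game $\Gamma_k$ has the $n=k+1$ states $0,\dots,k$. State $0$ is absorbing, with reward $1$. In state $j\ge1$, player 1 chooses a row and player 2 a column of the following table. Each entry lists the reward and the next state.

| | comply | cheat |
|---|---|---|
| **wait** | $1;\ \ j$ | $0;\ \ j$ |
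| **inspect** | $0;\ \ \min(j+1,k)$ | $0;\ \ j-1$ |

Call an inspection a *catch* if player 2 cheats, and a *false alarm* if he complies.

The constraints of NLP 2.2 for player 1 hold with $u\equiv1$, $w\equiv0$, $h_j=-j$, $f=\text{wait}$, $g=\text{inspect}$, $\lambda(\text{comply})=0$ and $\lambda(\text{cheat})=1$. No reward exceeds $1$, so $v\equiv1$. Thus player 1 has an optimal automaton with error $O(1/\ell_k(T))$, and every strategy of player 2 is optimal.

Next, for $\eta\in(0,1]$, let $f^\eta$ be the stationary strategy that inspects in state $j$ with probability $x_j=\eta^{k+1-j}$. Put $u\equiv1-2\eta$, $w_0=0$ and $w_{j-1}-w_j=1/x_j$. The left side of (1.2) equals $2\eta$ against cheating, and is at least $2\eta-x_j-\eta\ge0$ against compliance. So the stationary program has infimum zero, and (1.3) gives

$$\operatorname{err}_T(f^\eta)\le2\eta+k\eta^{-k}/T.\tag{3.1}$$

Now play in consecutive blocks of lengths $2^i$, $i\ge0$, using $\eta=2^{-i/n}$ in block $i$. By (3.1), the total expected loss in block $i$, or in any initial part of it, is at most $(k+2)2^{ik/n}$. This Markov strategy is therefore optimal, with error $O(T^{-1/n})$.

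**Theorem 3.2.** *For every $k\ge1$ and every finite automaton $\sigma$ of player 1 in $\Gamma_k$, there is a constant $c>0$ such that, for all sufficiently large $T$,*

$$\inf_\tau\phi^T_k(\sigma,\tau)\le1-c/\ell_k(T).$$

For the proof, player 2 needs a way of provoking a false alarm while running almost no risk of a catch, without seeing the memory. We use nested repetitions of words, a device familiar from the Markov monoid of a probabilistic automaton (see [4]).

Let $W_p$ be a word of $p$ independent, uniformly random actions of player 2, followed by one compliance. For a positive integer $L$, define random words by

$$V_0(L)=\text{the empty word},\qquad V_{p+1}(L)=V_p(L)\,\big(W_p\,V_p(L)\big)^L,$$

where all the factors are drawn independently. Thus $V_1(L)$ consists of $L$ compliances, and $V_p(L)$ has length $O(L^p)$ for fixed $p$.

Let the automaton have $m$ memory states, and fix a state $j\ge1$. A memory state has *depth* $0$ if it inspects in state $j$ with positive probability. In general, its depth is the length of a shortest word that leads from it, with positive probability and without an inspection, to a memory state of depth $0$. The depth is infinite if there is no such word. From depth at least $p$, no inspection can occur in the next $p$ stages, whatever player 2 does. Every finite depth is less than $m$.

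**Lemma 3.3.** *There are constants $c_0,\alpha>0$, depending on the automaton, with the following property. Let $j\ge1$ and $0\le p\le m$, and let $L$ be a positive multiple of $m!$. Suppose that, from state $j$ and any memory state, player 2 follows $V_p(L)$ until the word ends or an inspection occurs. Then, with probability at least $1-c_0e^{-\alpha L}$, either a false alarm occurs, or no inspection occurs and the final memory has depth at least $p$.*

**Proof.** It suffices to treat one $j$. Adjoin to $M$ two absorbing points, $\mathsf F$ for a false alarm and $\mathsf C$ for a catch. Each action of player 2 defines a stochastic matrix on $M\cup\{\mathsf F,\mathsf C\}$. We identify a random word with the expected product of its matrices, so that independent concatenation corresponds to multiplication. The norm is the largest absolute row sum. Let $G_p$ consist of $\mathsf F$ and the memory states of depth at least $p$.

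We show by induction on $p$ that $V_p(L)$ converges exponentially fast, along multiples $L$ of $m!$, to a stochastic matrix $P_p$ whose rows indexed by $M$ are supported on $G_p$. For $p=0$ take the identity.

Given $P_p$, put $Q=W_pP_p$. From a memory state in $G_p$, the first $p$ letters of $W_p$ meet no inspection, and the last letter is a compliance. So $W_p$ leads from $G_p$ into $M\cup\{\mathsf F\}$. The matrix $P_p$ leads from there into $G_p$, since it fixes $\mathsf F$. Hence $G_p$ is closed under $Q$.

From a memory state of depth exactly $p$, the word $W_p$ produces a false alarm with positive probability. These memory states are therefore transient for $Q$.

Every recurrent class of $Q$ has period at most $m$. So $Q^L$ converges exponentially fast, along multiples of $m!$, to a stochastic matrix $Q^\infty$ whose transient columns vanish. It follows that $Q^\infty$ leads from $G_p$ into $G_{p+1}$, and $P_{p+1}=P_pQ^\infty$ has the required support. Replacing the $L+1$ factors $V_p(L)$ by $P_p$ one at a time gives

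$$\|V_{p+1}(L)-P_{p+1}\|\le(L+1)\,\|V_p(L)-P_p\|+\|Q^L-Q^\infty\|.$$

The right side decays exponentially, which completes the induction. □

**Proof of Theorem 3.2.** Fix $T$ and write $\ell_j=\ell_j(T)$. Implied constants depend only on $k$ and the automaton. For $j=1,\dots,k$, let $L_j$ be the least multiple of $m!$ that is at least $(m+1)\ell_j/\alpha$. Then $L_j=O(\ell_j)$, and

$$\varepsilon_j:=c_0e^{-\alpha L_j}\le c_0\,\ell_{j-1}^{-(m+1)}\le c_0\,\ell_j^{-(m+1)}.\tag{3.2}$$

Starting in state $k$, player 2 plays in *rounds*. Every inspection ends the current round.

* In state $k$, he complies $L_k$ times and then cheats once. The round then ends, if it has not ended earlier.
* In a state $j$ with $1\le j<k$, he follows $V_m(L_j)$ and then cheats until an inspection occurs, possibly forever.

Apply Lemma 3.3 with $p=1$ in the first case and $p=m$ in the second. A single cheat cannot be caught at depth at least $1$, and no cheat can be caught once the depth is at least $m$. So, conditionally on the past, a round in state $j$ ends in a catch with probability at most $\varepsilon_j$. At most $T$ rounds begin in the first $T$ stages. The expected number of catches in state $j$ during these stages is therefore at most $\varepsilon_jT$.

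Let $\Lambda$ be the expected number of stages before $T$ with reward $0$. We bound the expected number of stages with reward $1$ in three parts.

*State $0$.* This state is reached only by a catch in state $1$, hence with probability at most $\varepsilon_1T\le c_0T^{-m}$. It contributes $o(T)$ stages.

*States $1\le j<k$.* Each round in state $j$ begins with a move from $j+1$ or from $j-1$. Moves from $j+1$ are catches in state $j+1$. The play starts at $k$ and moves by single steps, so the number of moves from $j-1$ to $j$ is at most the number of catches in state $j$. By (3.2), the expected number of rounds in state $j$ is at most

$$(\varepsilon_{j+1}+\varepsilon_j)\,T\le2c_0\,\ell_j^{-(m+1)}\,T.$$

Reward $1$ in state $j$ requires compliance, and a round contains only $O(\ell_j^m)$ compliances. So state $j$ contributes $O(T/\ell_j)=o(T)$ stages.

*State $k$.* A round in this state contains at most $L_k$ stages with reward $1$. Every completed round ends with reward $0$, and at most one round is incomplete at time $T$. So state $k$ contributes at most $L_k(\Lambda+1)$ stages.

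Adding these bounds gives

$$T\le\Lambda+L_k(\Lambda+1)+o(T).$$

Since $L_k=O(\ell_k)=o(T)$, it follows that $\Lambda/T\ge(1-o(1))/(L_k+1)\ge c/\ell_k$ for large $T$. The average payoff is $1-\Lambda/T$. □

**Corollary 3.4.** *Let $\sigma$ be an optimal finite automaton of player 1 in $\Gamma_k$. Let $T(\varepsilon)$ be the least $T_0$ such that $\operatorname{err}_T(\sigma)\le\varepsilon$ for all $T\ge T_0$, or $\infty$ if there is none. Then there is $c'>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$T(\varepsilon)\ge\underbrace{\exp\exp\cdots\exp}_{k}\,(c'/\varepsilon).$$

*Some optimal automaton with two memory states satisfies an upper bound of the same form.*

**Proof.** By Theorem 3.2, $T(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$, and then $\ell_k(T(\varepsilon))\ge c/\varepsilon$ for small $\varepsilon$. The lower bound follows because $\ell_k$ is asymptotic to the $k$-fold logarithm. The upper bound follows in the same way from Corollary 2.4(a). □

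**Remark.** By (1.3) and Theorem 3.2, the stationary program does not attain its infimum in $\Gamma_k$. More generally, an opponent who sees the memory of a finite automaton faces a finite Markov decision process. Its optimal average payoff is certified by inequalities of the form (1.1) and (1.2) on state–memory pairs [9]. An automaton that was optimal against such an opponent would therefore have error $O(1/T)$, which Theorem 3.2 excludes in $\Gamma_k$. So Corollary 2.4(a) fails if the memory is reduced to one state or is revealed.
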